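\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathbf{A}}

\title{Envy-freeness and efficiency for mixed goods\\ beyond binary additive valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the fair division of a cake together with indivisible goods.
Nishimura and Sumita proved that maximum Nash welfare (MNW) allocations are envy-free up to any good for mixed goods (EFXM) if the indivisible goods have binary additive values and the cake has either binary linear or identical values.
We extend this theorem in three ways at once.
The indivisible goods may be valued by matroid rank functions, the cake may contain both binary linear goods and an identically valued part of any size, and each agent may have an integer cap on her total utility.
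In this setting, every MNW or leximin allocation that hands out nothing redundant is EFXM.

We then treat two classes in which all MNW allocations can violate EFXM.
In both, the cake is valued identically.
We prove that an EFXM and Pareto optimal allocation, possibly leaving redundant goods unallocated, exists when each agent values the indivisible goods by her own strictly increasing concave function of a matroid rank.
We also prove that a complete EFXM and Pareto optimal allocation exists when the indivisible goods have positive bi-valued additive values.
The last result answers a question of Nishimura and Sumita in the case of an identically valued cake.
\end{abstract}

\section{Introduction}

Many division problems involve some goods that can be split and others that cannot.
For such \emph{mixed goods}, Bei et al.~\cite{Bei} proposed \emph{envy-freeness for mixed goods} (EFM).
It forbids envy towards any agent who holds a part of the divisible goods (the \emph{cake}), and tolerates envy up to one good towards the others.
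Replacing ``one good'' by ``any good'' gives the stronger notion EFXM~\cite{NS}.
EFM allocations exist for all additive valuations, but there are instances in which none of them is Pareto optimal (PO)~\cite{Bei}.
It is therefore natural to ask for which valuations fairness and efficiency can be combined.

Nishimura and Sumita~\cite{NS} gave an answer through the \emph{maximum Nash welfare} (MNW) rule.
Their main theorem concerns \emph{binary linear} valuations, where values are additive, every good is worth $0$ or $1$ to each agent, and divisible goods are homogeneous.
It states that MNW allocations, and more generally the so-called $\Phi$-fair allocations, are EFXM.
A second theorem of theirs gives the same conclusion for binary additive values on the indivisible goods and an identically valued cake, such as money.
They also showed that the conclusion is fragile.
With two agents, two indivisible goods and one divisible good, raising some values from $1$ to $1+\varepsilon$ makes every MNW allocation violate EFM.
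They asked whether EFXM and PO are nevertheless compatible for bi-valued valuations.

In this paper, we enlarge the domain on which MNW implies EFXM, and we give other ways to obtain EFXM and PO where MNW fails.

\subsection{Our contribution}

Our results concern three classes of valuations; see Table~\ref{tab}.

\paragraph{(i) Capped matroid rank valuations}
Each agent values the indivisible goods by a matroid rank function.
The cake consists of binary linear goods and an identically valued part of arbitrary size.
An agent's utility is the sum of the two values, cut off at a personal integer cap, which may be infinite.
In the shift scheduling application of~\cite{NS}, this allows a worker to accept at most one indivisible shift per day and a bounded total workload.
Our main result is that every \emph{clean} allocation (one with nothing redundant in any bundle) that is MNW, leximin or $\Phi$-fair is EFXM (Theorem~\ref{thm:main}).
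Both theorems of~\cite{NS} described above are special cases.
The proof uses only Pareto optimality and the Pigou--Dalton principle, so it covers every rule that respects these two.

\paragraph{(ii) Personal concave functions of matroid ranks}
Let the cake be valued identically, and let agent $i$ value a set $X$ of indivisible goods at $\varphi_i(r_i(X))$, where $r_i$ is a matroid rank function and $\varphi_i$ is strictly increasing and concave.
Agents may thus trade goods against cake at different rates.
We show that an EFXM and PO allocation exists, possibly with redundant goods left over (Theorem~\ref{thm:concave}).
This class contains, up to scaling, both examples of~\cite{NS} in which MNW violates EFM.

\paragraph{(iii) Bi-valued indivisible goods}
Let the cake be valued identically, and let the indivisible goods have additive values from a common set of two positive numbers, with any ratio.
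We show that a complete EFXM and PO allocation exists (Theorem~\ref{thm:bivalued}).
This answers the question of~\cite{NS} for an identically valued cake.
We do not settle it when the agents also disagree on the divisible goods.

\begin{table}[htbp]
\centering
\caption{Guarantees of EFXM together with PO. In the third and fourth rows, redundant goods may remain unallocated.}
\label{tab}
\small
\begin{tabular}{lll}
\toprule
Indivisible goods & Cake & Guarantee\\
\midrule
binary additive & binary linear & MNW is EFXM~\cite{NS}\\
binary additive & identical & MNW is EFXM~\cite{NS}\\
matroid rank, with a cap on total utility & binary linear plus identical & clean MNW is EFXM (Theorem~\ref{thm:main})\\
concave function of a matroid rank & identical & EFXM and PO exists (Theorem~\ref{thm:concave})\\
positive bi-valued additive & identical & EFXM and PO exists (Theorem~\ref{thm:bivalued})\\
\bottomrule
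\end{tabular}
\end{table}

\subsection{Related work}

For indivisible goods with matroid rank valuations, Benabbou et al.~\cite{Benabbou} showed that clean MNW allocations are envy-free up to one good, and Babaioff et al.~\cite{Babaioff} obtained a clean MNW allocation that is envy-free up to any good (EFX).
Lin and Zhou~\cite{LinZhou} showed that MNW allocations with redundant goods can violate EFX.
Hence cleanness cannot be dropped from Theorem~\ref{thm:main}.
For bi-valued indivisible goods, EFX and PO are compatible~\cite{Amanatidis,GM}, while for general positive additive values they are not~\cite{MRT}.

For mixed goods, Li et al.~\cite{Li} gave a truthful mechanism that returns an EFM and MNW allocation for binary additive goods and money.
The proof of the main theorem of~\cite{NS} rests on a structure theorem of Kawase et al.~\cite{Kawase}, who remark that their structural results extend to matroid rank functions.
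Their framework requires the utility vectors to form the sum of an M-convex set and an integral base polyhedron.
It does not cover a non-integral amount of money, or a cap that couples the two kinds of goods.
We use a direct rounding argument instead.
Goko et al.~\cite{Goko} achieve envy-freeness for matroid rank valuations by subsidies.
There the mechanism chooses the amount of money, whereas here it is given.

The fixed point argument for Theorem~\ref{thm:concave} adapts the Hicksian method of Baldwin et al.~\cite{Baldwin} and the quasi-equilibria under hard budgets of Jagadeesan and Teytelboym~\cite{JT}.
Deriving bounded envy from nearly equal budgets goes back to Budish~\cite{Budish}.
Our addition is a selection among equal-budget quasi-equilibria that is both PO and EFXM.
For Theorem~\ref{thm:bivalued} we borrow two ideas from the indivisible setting: balancing the high-valued goods first~\cite{Akrami}, and certifying efficiency with two price levels~\cite{GM}.

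\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents, $M$ a finite set of indivisible goods, and $C$ the cake.
The cake is either empty or the interval $[0,1)$ with a finite, nonzero, non-atomic Borel measure $\nu$.
A \emph{piece} is a Borel subset of $C$.
Since $\nu$ is non-atomic, a piece can be cut into parts of any prescribed measures with the right sum.

A \emph{bundle} is the union of a subset of $M$ and a piece.
Each agent $i$ has a monotone nonnegative valuation $u_i$ on bundles.
An \emph{allocation} $\cA$ consists of disjoint bundles $A_i=M_i\cup C_i$ $(i\in N)$.
It is \emph{complete} if the bundles cover $M\cup C$.
Its utility vector is $z(\cA)=(u_i(A_i))_{i\in N}$.
It is \emph{Pareto optimal} (PO) if no allocation $\cA'$, complete or not, has $z(\cA')\ge z(\cA)$ and $z(\cA')\ne z(\cA)$.
We write $X+g$ and $X-g$ for $X\cup\{g\}$ and $X\setminus\{g\}$.

\begin{definition}[\cite{Bei,NS}]
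An allocation is \emph{EFXM} if, whenever $u_i(A_i)<u_i(A_j)$, we have $C_j=\emptyset$ and $u_i(A_i)\ge u_i(A_j-g)$ for every $g\in M_j$.
It is \emph{EFM} if this holds with ``some'' in place of ``every''.
\end{definition}

Given the rank function $r_i$ of a matroid on $M$, we call $X\subseteq M$ \emph{independent for $i$} if $r_i(X)=|X|$.
We often use the augmentation property: if $X$ is independent for $i$ and $r_i(Y)>|X|$, then $X+g$ is independent for $i$ for some $g\in Y\setminus X$.
A binary additive valuation on $M$ is a matroid rank function.

An \emph{MNW} allocation maximizes the number of agents with positive utility, and then the product of the positive utilities.
A \emph{leximin} allocation lexicographically maximizes the utility vector sorted in increasing order.
For a symmetric strictly convex $\Phi\colon\R^n\to\R$, a \emph{$\Phi$-fair} allocation~\cite{Kawase} maximizes the sum of utilities, and then minimizes $\Phi(z(\cA))$.
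By monotonicity, it does not matter in these definitions whether we compare with all allocations or only with complete ones.

We treat the three notions together.
Let $\chi_i$ be the $i$th unit vector.
A \emph{(Pigou--Dalton) transfer} replaces a vector $z$ by $z+\varepsilon(\chi_i-\chi_j)$, where $0<\varepsilon<z_j-z_i$.

\begin{definition}
An allocation $\cA$ is \emph{balanced} if it is PO and no allocation has a utility vector that arises from $z(\cA)$ by a nonempty finite sequence of transfers.
\end{definition}

The next two lemmas are standard.

\begin{lemma}\label{lem:balanced}
MNW, leximin and $\Phi$-fair allocations are balanced.
\end{lemma}
\begin{proof}
All three are PO.
A transfer keeps the sum of the entries.
It lowers $\Phi$, because its result is a proper convex combination of $z$ and the vector obtained by swapping $z_i$ and $z_j$.
It improves the leximin order, because both new entries exceed $z_i$.
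If $z_i=0$, it increases the number of positive entries.
Otherwise it keeps this number and increases the product, as $(z_i+\varepsilon)(z_j-\varepsilon)>z_iz_j$.
\end{proof}

\begin{lemma}\label{lem:level}
Let $z\ne z'$ have the same sum.
Suppose there is a number $\beta$ such that each $z'_l$ lies in the closed interval between $z_l$ and $\beta$.
Then $z'$ arises from $z$ by a nonempty finite sequence of transfers.
\end{lemma}
\begin{proof}
Choose $i$ and $j$ with $z_i<z'_i\le\beta\le z'_j<z_j$, and move $\varepsilon=\min\{z'_i-z_i,\,z_j-z'_j\}$ from $j$ to $i$.
This is a transfer since $2\varepsilon\le z_j-z_i$.
It makes at least one more entry agree with $z'$, and we repeat.
\end{proof}

\section{The capped matroid rank valuations}\label{sec:main}

In this section, agent $i$ has a matroid rank function $r_i$ on $M$, a desired piece $S_i\subseteq C$, and a cap $\kappa_i\in\Z_{>0}\cup\{\infty\}$.
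Her valuation is
\begin{equation}\label{eq:val}
u_i(X\cup D)=\min\{\kappa_i,\ r_i(X)+\nu(D\cap S_i)\}\qquad(X\subseteq M,\ D\text{ a piece}).
\end{equation}
We call a nonempty set $T\subseteq N$ a \emph{type}, and let $D_T$ be the set of points desired by exactly the agents in $T$.
We assume that
\begin{equation}\label{eq:int}
\nu(D_T)\text{ is an integer for every type }T\ne N.
\end{equation}
Condition~\eqref{eq:int} holds for binary linear divisible goods, each of which has measure $1$.
It holds for an identically valued cake, where $C=D_N$.
It also holds for the union of two such cakes.

An allocation is \emph{clean} if, for every $i$, we have $u_i(A_i)=|M_i|+\nu(C_i)$, and $C_i=\emptyset$ when $\nu(C_i)=0$.
Every allocation can be made clean without changing any utility: agent $i$ keeps an independent set of $\min\{\kappa_i,r_i(M_i)\}$ goods and just enough desired cake.
In the setting of~\cite{NS}, every good is desired by somebody and worthless pieces are excluded, so the $\Phi$-fair allocations considered there are clean.

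\begin{theorem}\label{thm:main}
Suppose that the valuations satisfy~\eqref{eq:val} and~\eqref{eq:int}.
Then every clean balanced allocation is EFXM.
In particular, every clean allocation that is MNW, leximin or $\Phi$-fair is EFXM.
\end{theorem}

We describe a clean allocation by the independent sets $M_l$ and the amounts $y_{lT}=\nu(C_l\cap D_T)$.
Write $y_l=\sum_T y_{lT}$ and $z_l=|M_l|+y_l$.
Then $y_{lT}=0$ for $l\notin T$, $\sum_l y_{lT}\le\nu(D_T)$, and $z_l\le\kappa_l$.
Conversely, disjoint independent sets and nonnegative amounts with these three properties describe a clean allocation with utility vector $z$.

Fix a clean balanced allocation.
Its \emph{sharing graph} is the bipartite graph on agents and types in which $l$ is adjacent to $T$ if $y_{lT}>0$.
Let $\Gamma_a$ be the connected component of agent $a$.
Along a path $l_0,T_1,l_1,\dots,T_s,l_s$, agent $l_0$ can \emph{pass} a small amount $\varepsilon$ to $l_s$: each $l_{h-1}$ hands $\varepsilon$ of $D_{T_h}$ to $l_h$.
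Only the totals of $l_0$ and $l_s$ change.

\begin{lemma}\label{lem:comp}
Suppose that $z_a\notin\Z$.
Then $\sum_l y_{lT}=\nu(D_T)$ for every type $T$ in $\Gamma_a$, and every agent $l$ in $\Gamma_a$ has $z_l\in\Z$ or $z_l=z_a$.
\end{lemma}
\begin{proof}
An agent with non-integral utility is strictly below her cap.
If a type in $\Gamma_a$ were not exhausted, one of its neighbors could take a little more of it and pass that amount to $a$, contrary to PO.
If two agents in $\Gamma_a$ had different non-integral utilities, the richer could pass a small amount to the poorer, which is a transfer.
\end{proof}

The next lemma shows that the cake of one agent can be rounded in either direction, while no other agent crosses an integer.
A \emph{redistribution} in $\Gamma_a$ is a family of amounts $y'_{lT}\ge0$ supported on the edges of $\Gamma_a$.

\begin{lemma}\label{lem:round}
Suppose that $z_a\notin\Z$.
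\begin{enumerate}
\item There is a redistribution in $\Gamma_a$ with $y'_a=\lfloor y_a\rfloor$ and $y_l\le y'_l\le\lceil y_l\rceil$ for $l\ne a$.
It keeps the total of every type other than $N$, and it releases an amount $\theta\in[0,1)$ of $D_N$.
\item Suppose that the type $N$ is not in $\Gamma_a$, and let $0\le\delta\le\lceil y_a\rceil-y_a$.
There is a redistribution in $\Gamma_a$ with $y'_a=y_a+\delta$ and $\lfloor y_l\rfloor\le y'_l\le y_l$ for $l\ne a$.
It keeps the total of every type.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:comp} and~\eqref{eq:int}, every type $T\ne N$ in $\Gamma_a$ has an integral total.

For the first statement, consider the redistributions that keep these totals, do not increase the total of $N$, and satisfy $y'_a\ge\lfloor y_a\rfloor$ and $y_l\le y'_l\le\lceil y_l\rceil$ for $l\ne a$.
They form a polytope that contains $y$.
Choose one that minimizes $y'_a$, and suppose that $y'_a>\lfloor y_a\rfloor$.
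Since $y'_a\le y_a$, the number $y'_a$ is not an integer.

Let $R$ be the smallest set of agents that contains $a$ and has the following property: if $l\in R$ and $y'_{lT}>0$, then all neighbors of $T$ are in $R$.
Under $y'$, agent $a$ can pass cake to every other agent of $R$.
Minimality therefore gives $y'_l=\lceil y_l\rceil$ for $l\in R-a$.
Moreover, no agent of $R$ holds a positive amount of $D_N$, since she could release a little of it and, unless she is $a$, have it replaced by $a$.
The types held by agents of $R$ are held by nobody else, so $\sum_{l\in R}y'_l$ is an integer.
Then $y'_a$ is an integer, a contradiction.
Hence $y'_a=\lfloor y_a\rfloor$.
As only $a$ loses cake, $\theta\le y_a-\lfloor y_a\rfloor<1$.

For the second statement, consider the redistributions that keep all totals and satisfy $y'_a\le\lceil y_a\rceil$ and $\lfloor y_l\rfloor\le y'_l\le y_l$ for $l\ne a$.
Choose one that maximizes $y'_a$, and suppose that $y'_a<\lceil y_a\rceil$.
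Again $y'_a$ is not an integer.

Let $R$ be the smallest set of agents that contains $a$ and has the following property: if $T$ is adjacent to an agent of $R$ and $y'_{lT}>0$, then $l\in R$.
Every agent $l\in R-a$ can pass cake to $a$, so $y'_l=\lfloor y_l\rfloor$.
The agents of $R$ hold the whole of each type adjacent to $R$, and nothing else.
Thus $y'_a$ is an integer, a contradiction.
This proves the case $\delta=\lceil y_a\rceil-y_a$.
Convex combinations with $y$ give the smaller values of $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $i$ envies $j$.
By~\eqref{eq:val} and cleanness,
\[
z_i<u_i(A_j)\le\min\{\kappa_i,z_j\}.
\]
No type in $\Gamma_j$ contains $i$.
Otherwise $j$ could pass a small amount to a holder of that type, who could hand the same amount to $i$, and this would be a transfer.
Consequently, the components $\Gamma_i$ and $\Gamma_j$ are different, the type $N$ is not in $\Gamma_j$, and $\nu(C_j\cap S_i)=0$.
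The last fact gives $r_i(M_j)>z_i$.
With $\beta=\lfloor z_i\rfloor+1$, we obtain
\begin{equation}\label{eq:beta}
\beta\le\kappa_i\qquad\text{and}\qquad\beta\le r_i(M_j)\le|M_j|\le z_j.
\end{equation}

We claim that $z_j=\beta$.
Suppose instead that $z_j>\beta$.
Since $r_i(M_j)>|M_i|$, there is $g\in M_j$ such that $M_i+g$ is independent for $i$.
We change the allocation in three steps.
\begin{enumerate}
\item If $z_i\notin\Z$, apply the first part of Lemma~\ref{lem:round} to $i$, which releases an amount $\theta<1$ of $D_N$.
If $z_i\in\Z$, do nothing and put $\theta=0$.
Agent $i$ now has utility $\beta-1$.
\item Move $g$ from $j$ to $i$, and give the released cake to $j$, who desires it.
Now $i$ has utility $\beta$, and $j$ has utility $z_j-1+\theta<z_j$.
\item If $z_j-1+\theta\ge\beta$, stop.
Otherwise $\beta<z_j<\beta+1$, and we apply the second part of Lemma~\ref{lem:round} to $j$ with $\delta=\beta+1-z_j-\theta$.
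This concerns only the cake originally held in $\Gamma_j$, which the earlier steps did not touch.
Agent $j$ ends with utility $\beta$.
\end{enumerate}

Consider an agent $l\notin\{i,j\}$ whose total changes.
Then $z_l\notin\Z$, so Lemma~\ref{lem:comp} determines $z_l$.
If the change occurs in step~1, then $z_l=z_i$, and her total rises to at most $\lceil z_l\rceil=\beta$, which is within her cap.
If it occurs in step~3, then $z_l=z_j$, and her total falls to no less than $\lfloor z_l\rfloor=\beta$.

The result is therefore a clean allocation with the same sum of utilities.
Each new utility lies between the old one and $\beta$, and the utility of $i$ has changed.
By Lemma~\ref{lem:level}, the original allocation was not balanced.
This contradiction proves the claim.

By~\eqref{eq:beta}, we now have $|M_j|=z_j=\beta$.
Hence $\nu(C_j)=0$, and so $C_j=\emptyset$.
For every $g\in M_j$, we have $u_i(A_j-g)\le\beta-1\le z_i$.
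Thus the allocation is EFXM.
The last sentence of the theorem follows from Lemma~\ref{lem:balanced}.
\end{proof}

The utility vectors form a finite union of polytopes, so a leximin allocation exists, and we can make it clean.

\begin{corollary}
If the valuations satisfy~\eqref{eq:val} and~\eqref{eq:int}, then a clean (possibly incomplete) EFXM and PO allocation exists.
\end{corollary}

\section{Valuations for which MNW fails}

In this section the cake is valued identically and is added to the value of the indivisible goods.
Only the measure of a piece matters, so we call the cake \emph{money} and write $\mu=\nu(C)$.
A bundle is then a pair $(X,x)$ with $X\subseteq M$ and $x\ge0$, and $A_i=(M_i,x_i)$.
An agent with $x_i=0$ receives the empty piece.
Given prices $p\in\R_+^M$, the \emph{cost} of $(X,x)$ is $p(X)+x$, where $p(X)=\sum_{g\in X}p(g)$.

Example~1 of~\cite{NS} belongs to both classes below, so in neither class does MNW guarantee EFM.

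\subsection{Personal concave functions of matroid ranks}

\begin{theorem}\label{thm:concave}
Suppose that $\mu>0$ and
\[
u_i(X,x)=\varphi_i(r_i(X))+x\qquad(i\in N),
\]
where $r_i$ is a matroid rank function and $\varphi_i\colon\Z_+\to\R_+$ is strictly increasing and concave with $\varphi_i(0)=0$.
Then there is an EFXM and PO allocation, which may leave redundant indivisible goods unallocated.
\end{theorem}

By scaling, the theorem covers the valuations $r_i(X)+\gamma_i x$ with arbitrary personal rates $\gamma_i>0$.
If all $r_i$ are additive and each good is desired by somebody, PO forces all goods to be allocated.

We use a known result on gross substitutes valuations.

\begin{lemma}[Kelso and Crawford~\cite{KC}, Gul and Stacchetti~\cite{GS}]\label{lem:walras}
Let $v_1,\dots,v_n$ be monotone gross substitutes valuations on $M$ with $v_i(\emptyset)=0$.
For $M'\subseteq M$, let $W(M')$ be the maximum of $\sum_i v_i(X_i)$ over partitions of $M'$.
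Put $p(g)=W(M)-W(M-g)$.
Then there is a partition $(X_1,\dots,X_n)$ of $M$ in which each $X_i$ maximizes $v_i(X)-p(X)$ over $X\subseteq M$.
\end{lemma}

The next fact is also known (see~\cite{Shioura}); we include a short verification.

\begin{lemma}\label{lem:gs}
If $r$ is a matroid rank function and $\psi$ is nondecreasing and concave, then $v=\psi\circ r$ is gross substitutes.
\end{lemma}
\begin{proof}
By~\cite{RGP}, it suffices to show that $v$ is submodular and that, for every $X$ and distinct $g_1,g_2,g_3\notin X$, the function $f(Z)=v(X\cup Z)-v(X)$ satisfies
\[
f(g_1g_2)+f(g_3)\le\max\{f(g_1g_3)+f(g_2),\ f(g_2g_3)+f(g_1)\}.
\]
The marginal value of $g$ at $X$ is $0$ if $X$ spans $g$, and $\psi(r(X)+1)-\psi(r(X))$ otherwise.
This is nonincreasing in $X$, so $v$ is submodular.

If $X$ spans $g_3$, the inequality is submodularity.
If $X$ spans $g_1$ or $g_2$, the left side equals one of the terms on the right.
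Otherwise $f(g_1)=f(g_2)=f(g_3)$, and augmentation gives $r(X+g_1+g_2)\le\max\{r(X+g_1+g_3),\,r(X+g_2+g_3)\}$.
\end{proof}

We first find prices and a common budget.
When we compare bundles by cost, we allow any amount $x\ge0$ of money, even above $\mu$.

\begin{lemma}\label{lem:prices}
There are prices $p\in\R_+^M$ and an allocation in which every agent strictly prefers her bundle to every bundle of cost less than $B=(p(M)+\mu)/n$.
\end{lemma}
\begin{proof}
Let $L=\max_i\varphi_i(1)$ and $Q=[0,\mu+2L|M|]^n$.
For $t\in Q$, put $v_i^t(X)=\min\{t_i,\varphi_i(r_i(X))\}$.
These valuations are gross substitutes by Lemma~\ref{lem:gs}.
Let $p^t$ be the prices of Lemma~\ref{lem:walras}.
They are continuous in $t$ and lie in $[0,L]$.
Define
\[
B^t=\frac{p^t(M)+\mu}{n},\qquad s_i^t=\max_{X\subseteq M}\bigl(v_i^t(X)-p^t(X)\bigr)\in[0,L|M|].
\]
The map $t\mapsto(B^t+s_i^t)_{i\in N}$ is continuous from $Q$ to $Q$.
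By Brouwer's theorem it has a fixed point $t$.
We fix this $t$ and drop the superscripts, so that $t_i-s_i=B$ for all $i$.

Take the partition $(X_1,\dots,X_n)$ of Lemma~\ref{lem:walras}, and let $x_i=t_i-v_i(X_i)\ge0$.
Then $p(X_i)+x_i=t_i-s_i=B$, and summing over $i$ gives $\sum_i x_i=\mu$.
So the bundles $(X_i,x_i)$ form an allocation, in which $i$ has utility at least $t_i$.

If $u_i(X,x)\ge t_i$, then $x\ge t_i-v_i(X)$, and hence $p(X)+x\ge t_i-s_i=B$.
Thus every bundle of cost less than $B$ is worth less than $t_i$ to agent $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
Fix $p$ and $B>0$ as in Lemma~\ref{lem:prices}.
Let $\tau_i$ be the supremum of $u_i$ over the bundles of cost less than $B$.
Adding or removing a little money shows the following.
\begin{itemize}
\item[(a)] A bundle worth at least $\tau_i$ to agent $i$ costs at least $B$.
\item[(b)] A bundle of cost at most $B$ with positive money is worth at most $\tau_i$ to agent $i$.
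\end{itemize}

Let $\mathcal F$ be the set of allocations in which, for every $i$, the set $M_i$ is independent for $i$ and $u_i(A_i)\ge\tau_i$.
It is nonempty, since we can discard redundant goods from the allocation of Lemma~\ref{lem:prices}.
All goods and money together cost $nB$.
So by~(a), every bundle of an allocation in $\mathcal F$ costs exactly $B$.
Using (a) again gives:
\begin{itemize}
\item[(c)] In an allocation in $\mathcal F$, the set $M_i$ is a cheapest independent set of its size for $i$.
\end{itemize}

Call $i$ \emph{favored} if $u_i(A_i)>\tau_i$.
A favored agent has no money, by~(b).
She therefore holds a good of positive price, and (a) gives $\varphi_i(|M_i|-1)<\tau_i<\varphi_i(|M_i|)$.
These inequalities determine $|M_i|$.
Hence an agent has the same utility in all allocations in $\mathcal F$ in which she is favored.

Choose $\cA\in\mathcal F$ with the largest number of favored agents and, subject to this, with the smallest value of $\sum_i|M_i|^2$.

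\paragraph{Pareto optimality}
A Pareto improvement of $\cA$ belongs to $\mathcal F$ once its redundant goods are discarded.
Favored agents remain favored and keep their utility.
An agent who strictly gains thus becomes newly favored, contrary to the choice of $\cA$.

\paragraph{EFXM}
By~(b), nobody envies an agent with positive money.
Suppose that $x_j=0$ and $u_i(M_j-g,0)>u_i(A_i)$ for some $g\in M_j$.
Let $I$ be a maximal subset of $M_j-g$ that is independent for $i$.
Then $\varphi_i(|I|)>u_i(A_i)\ge\tau_i$, so
\begin{equation}\label{eq:size}
|M_i|+1\le|I|\le|M_j|-1.
\end{equation}
By~(a), $p(I)\ge B=p(M_j)$.
Hence $I$ contains every good of $M_j$ with positive price.
In particular, it contains a most expensive good $g^*$ of $M_j$, whose price we denote by $\pi>0$.

Applying (b) to the bundle $(I-g^*,\pi)$ gives $\varphi_i(|I|)-\varphi_i(|I|-1)>\pi$.
By concavity and~\eqref{eq:size},
\begin{equation}\label{eq:gain}
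\varphi_i(|M_i|+1)-\varphi_i(|M_i|)>\pi.
\end{equation}
By (c) and~\eqref{eq:size}, we have $p(M_i)\le p(I-g^*)=B-\pi$, that is, $x_i\ge\pi$.

Choose $g'\in I$ such that $M_i+g'$ is independent for $i$.
Since $p(g')\le\pi\le x_i$, the pair $(M_i+g',\,x_i-p(g'))$ is a bundle of cost $B$.
By~\eqref{eq:gain}, it is worth more than $\tau_i$ to $i$.
So it has no money, by~(b), and $x_i=p(g')=\pi$.

Now let $i$ give her money to $j$ in exchange for $g'$.
Agent $i$ was not favored, as she had money, and she becomes favored.

We check that $j$ keeps a utility of at least $\tau_j$.
With $k=|M_j|$, her new utility is $\varphi_j(k-1)+\pi$.
If $\varphi_j(k)-\varphi_j(k-1)\le\pi$, she loses nothing.
Otherwise, the first $k$ increments of $\varphi_j$ all exceed $\pi$.
Consider any bundle $(X,x)$ of cost less than $B$, where we may assume that $X$ is independent for $j$.
By~(c), the number $d=k-|X|$ is positive.
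Extend $X$ by $d$ goods of $M_j$ to an independent set of size $k$.
This set costs at least $B$, by~(c), and at most $p(X)+d\pi$.
Hence $x<d\pi$, and
\[
u_j(X,x)<\varphi_j(k-d)+d\pi\le\varphi_j(k-1)+\pi.
\]
Taking the supremum gives $\tau_j\le\varphi_j(k-1)+\pi$.

The new allocation thus belongs to $\mathcal F$ and has at least as many favored agents as $\cA$.
By~\eqref{eq:size}, it has a smaller value of $\sum_l|M_l|^2$.
This contradicts the choice of $\cA$.
\end{proof}

\subsection{Bi-valued indivisible goods}

\begin{theorem}\label{thm:bivalued}
Suppose that the valuations are additive and identical over $C$, and that there are two positive numbers such that every agent values every indivisible good at one of them.
Then there is a complete EFXM and PO allocation.
\end{theorem}

After scaling, the two values are $1$ and $b>1$.
A good $g\in M$ is \emph{large} for $i$ if $u_i(g)=b$.
Assign each good that is large for somebody to an agent for whom it is large, so that the resulting sets $H_i$ minimize $\sum_i h_i^2$, where $h_i=|H_i|$.

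Write $i\to j$ if $H_j$ contains a good that is large for $i$.
If $j$ is reachable from $i$ in this digraph, then $h_j\le h_i+1$.
Otherwise, moving goods backwards along a path would lower the sum of squares.
Let $\lambda_j$ be the minimum of $h_i$ over the agents $i$ from which $j$ is reachable, including $j$ herself.
Then $\lambda_j\le h_j\le\lambda_j+1$, and $i\to j$ implies $\lambda_j\le\lambda_i$.

For an integer $K\ge0$, define
\[
N_K^-=\{i:\lambda_i<K\},\qquad N_K^+=N\setminus N_K^-,\qquad P_K=M\setminus\bigcup_{i\in N_K^-}H_i.
\]
The properties of $\lambda$ give the following.
\begin{itemize}
\item[(L1)] We have $h_i\le K$ for $i\in N_K^-$, and $h_i\ge K$ for $i\in N_K^+$.
\item[(L2)] No good in $P_K$ is large for an agent in $N_K^-$.
\end{itemize}

\begin{definition}
Let $B\ge0$ and $K=\lfloor B\rfloor$.
A \emph{$B$-allocation} is an allocation of the following form.
\begin{itemize}
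\item Each $i\in N_K^-$ holds $H_i$, some number $\ell_i$ of goods of $P_K$, and money $\max\{0,B-bh_i-\ell_i\}$, where
\begin{equation}\label{eq:light}
\ell_i=0\quad\text{or}\quad bh_i+\ell_i\le B+1.
\end{equation}
\item Each $i\in N_K^+$ holds $K$ goods of $P_K$ that are large for her, and in addition either money $B-K$ or one further good of $P_K$.
\end{itemize}
\end{definition}

In a $B$-allocation every agent has utility at least $B$, and every agent in $N_K^+$ has utility at least $B+(b-1)K$.

\begin{lemma}\label{lem:Bfair}
Every $B$-allocation is EFXM.
\end{lemma}
\begin{proof}
First let $i\in N_K^+$.
If $x_j>0$, then $|M_j|+x_j\le B$.
So $|M_j|\le K$ and $u_i(A_j)\le B+(b-1)K$, and $i$ does not envy $j$.
If $x_j=0$, then $|M_j|\le K+1$ by the definition, (L1) and~\eqref{eq:light}.
After any good is removed, $A_j$ is worth at most $bK\le u_i(A_i)$ to $i$.

Now let $i\in N_K^-$.
If $j\in N_K^+$, then by (L2) either $u_i(A_j)=B$, or $A_j$ consists of $K+1$ goods that $i$ values at $1$.
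The EFXM condition holds in both cases.

If $j\in N_K^-$, then by (L2) agent $i$ values no good of $A_j$ more than $j$ does.
There are three cases.
\begin{itemize}
\item If $x_j>0$, then $u_i(A_j)\le u_j(A_j)=B$.
\item If $x_j=0$ and $\ell_j>0$, then $u_i(A_j-g)\le u_j(A_j)-1\le B$ for every $g\in M_j$, by~\eqref{eq:light}.
\item Otherwise $A_j=H_j$.
If $i\to j$, then $u_i(A_j-g)\le b(h_j-1)\le bh_i\le u_i(A_i)$ for every $g\in H_j$.
If not, then $u_i(A_j)=h_j\le K\le B$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:Bcomplete}
For some $B\ge0$, there is a complete $B$-allocation.
\end{lemma}
\begin{proof}
Call $B$ \emph{feasible} if a $B$-allocation exists.
The value $0$ is feasible, and the feasible values are bounded because utilities are.
Let $B$ be their supremum.

We first show that $B$ is feasible.
If it is not, take feasible values increasing to $B$.
Passing to a subsequence, we may assume that they have the same integer part $K$ and that their allocations agree on the indivisible goods.
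Consider the limit allocation.
If $B<K+1$, it is a $B$-allocation, a contradiction.
So let $B=K+1$.

In the limit, every agent in $N_K^-$ has utility at least $K+1$.
Every agent in $N_K^+$ holds either $K+1$ goods, or $K$ goods and one unit of money.
Collect these units of money and all goods of $P_K$, and call each of them a \emph{token}.
There are at least $(K+1)|N_K^+|+\sum_{i\in N_K^-}\ell_i$ tokens, and each is worth at least $1$ to everybody.

First give every $i\in N_K^+$ exactly $\min\{h_i,K+1\}$ goods of $H_i$.
Then use the remaining tokens to bring every agent in $N_K^+$ up to $K+1$ tokens, and to give $\ell_i$ tokens to each $i\in N_K^-$, who has kept $H_i$ and her money.
All utilities are now at least $K+1$.

By (L1) for $K+1$, each agent in $N_{K+1}^+$ holds exactly $K+1$ large goods of $P_{K+1}$, and each $i\in N_{K+1}^-$ holds all of $H_i$.
The other goods of the latter agents therefore lie in $P_{K+1}$.
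From each $i\in N_{K+1}^-$, remove such goods one at a time while~\eqref{eq:light} fails; after each removal her goods are still worth more than $B$.
Then remove superfluous money.
This gives a $B$-allocation, again a contradiction.
Hence $B$ is feasible.

Now put $K=\lfloor B\rfloor$, and take a $B$-allocation that allocates as many indivisible goods as possible.
Call $i$ \emph{short} if $i\in N_K^-$ and $bh_i+\ell_i\le B$, or if $i\in N_K^+$ and she holds only $K$ goods.
For small $\varepsilon>0$, giving $\varepsilon$ more money to every short agent would produce a $(B+\varepsilon)$-allocation.
As $B+\varepsilon$ is not feasible, some agent is short and no money is left.

An unallocated good would belong to $P_K$.
We could give it to a short agent and reduce her money as the definition prescribes, obtaining a $B$-allocation with more goods.
So the allocation is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bivalued}]
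Take $B$ from Lemma~\ref{lem:Bcomplete}, let $K=\lfloor B\rfloor$, and let $\cA$ be a complete $B$-allocation with the largest sum of utilities.
It is EFXM by Lemma~\ref{lem:Bfair}.
Suppose that $\cA'$ is a Pareto improvement.

Give price $1$ to the goods in $P_K$ and price $b$ to the other goods.
Let $c_i$ and $c'_i$ be the costs of $A_i$ and $A'_i$.
Let $q_i$ and $q'_i$ be the numbers of goods of $P_K$ in these bundles that are large for $i$.
Then
\begin{equation}\label{eq:cost}
u_i(A_i)=c_i+(b-1)q_i,\qquad u_i(A'_i)\le c'_i+(b-1)q'_i.
\end{equation}

We claim that $c'_i\ge c_i$ for all $i$.
For $i\in N_K^-$ this follows from~\eqref{eq:cost}, since $q_i=q'_i=0$ by (L2).
For $i\in N_K^+$, we have $c_i\le K+1$ and $q_i\ge K$.
If $c'_i<c_i$, then $q'_i\le K\le q_i$, and \eqref{eq:cost} gives $u_i(A'_i)<u_i(A_i)$, which is impossible.
This proves the claim.

Since $\cA$ is complete, it follows that $c'_i=c_i$ for all $i$.
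By~\eqref{eq:cost}, we then have $q'_i\ge q_i$ for all $i$, with strict inequality for some agent, who must be in $N_K^+$.
For $i\in N_K^+$ we also have $q'_i\le\lfloor c_i\rfloor=|M_i|$.

We can therefore permute the goods of $P_K$ in $\cA$ so that every agent keeps her money and her number of goods, and every $i\in N_K^+$ receives the $q'_i$ large goods of $P_K$ that she has in $\cA'$.
By (L2), the utilities in $N_K^-$ do not change.
The result is a complete $B$-allocation with a larger sum of utilities, a contradiction.
\end{proof}

\section{Discussion}

Two small examples show why Section~\ref{sec:main} restricts the cake as it does.
The first is essentially due to Bei et al.~\cite{Bei}.

\begin{example}[condition~\eqref{eq:int} cannot be dropped]
Two agents without caps value one indivisible good at $1$.
Each desires a piece of measure $1/2$ that the other does not desire.
A PO allocation gives each agent her piece, up to a null set, and gives the good to one of them.
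The other agent has utility $1/2$ and envies a holder of cake.
So no PO allocation is EFM.
\end{example}

Doubling all values in this example makes the cake binary linear, with $\varphi_i(k)=2k$.
Hence the identical cake of Theorem~\ref{thm:concave} cannot be replaced by a binary linear one.

\begin{example}[the cap cannot apply to the cake alone]
Two agents share the valuation $|X|+\min\{1,\nu(D)\}$.
There is one indivisible good, and $\nu(C)=2$.
A PO allocation gives each agent a piece of measure $1$ and allocates the good, whose holder is then envied.
Again no PO allocation is EFM.
\end{example}

We leave two questions open.
The first is the remaining case of the question of~\cite{NS}, in which there are homogeneous divisible goods whose bi-valued values differ between agents.
The second is whether the allocation of Theorem~\ref{thm:concave}, which we obtain from Brouwer's theorem, can be computed in polynomial time.

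\end{document}
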